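# The Exact Worst-Case Bias of Constant Sample-averaged Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-averaged Q-learning with constant step size $\eta$ and batch size $B$ fluctuates around a stationary mean. Its random scaling intervals shrink to that mean, which need not be the optimal Q-value. We determine how far apart the two can be. In every finite Markov decision process with $A$ actions, discount factor $\gamma$ and rewards in $[0,1]$, their difference lies between $0$ and
$$\sqrt{\frac{\pi}{8}\cdot\frac{\eta\log A}{B(1-\gamma)^3}},$$
whatever the number of states. The constant $\pi/8$ is asymptotically exact for long horizons and small relative bias, uniformly in $\eta$, $B$ and $A\ge2$. We also find the exact worst case for each prescribed optimal Q-value. These results give the asymptotically smallest bias allowance for random scaling intervals and a sharp critical batch size.

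## 1 Introduction

A confidence interval for a learned value is useful only if it concentrates on the value of interest. In reinforcement learning this is not automatic, because maximizing over noisy estimates pushes them upward. Panda, Li, Liu and Xiang (2026) study Q-learning with a constant step size in which each update averages $B$ samples, and they build online intervals by random scaling. Two targets appear in their work. Their functional central limit theorem (FCLT) is centered at the stationary mean of the iterates, their interval is intended for the optimal Q-function $Q^*$, and their experiments report coverage of both. The distance between the targets is bounded by $\mathcal O(\eta^{1/2})$, with no stated role for $B$.

We ask how far apart these two targets can be, and at exactly what rate a larger batch can be traded for a smaller step. Our main contribution is a non-asymptotic upper bound together with a family of Markov decision processes (MDPs) that attains it asymptotically, including the constant. To leading order the worst case depends on $(\eta,B)$ only through $\eta/B$, and on the optimal value through an explicit concave profile.

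Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results and their consequences for inference, Section 5 evaluates them numerically, and Section 6 concludes. Proofs are in the appendix.

## 2 Literature Review

Earlier work describes the bias either for one fixed MDP or, in the worst case, up to constants and logarithmic factors.

Lee et al. (2022) develop random scaling for stochastic gradient descent. Xie and Zhang (2022) apply it to constant step-size stochastic approximation, including Q-learning. Panda, Liu and Xiang (2024) treat sample-averaged Q-learning with decaying steps and growing batches. The study of overestimation goes back to Thrun and Schwartz (1993), and Amortila et al. (2020) prove that the stationary mean is at least $Q^*$. Zhang et al. (2024) show that tied actions can produce a bias of order $\sqrt\eta$, and Zhang and Xie (2026) extend this to Markovian data. Their coefficient is the mean of a limit law that depends on the MDP, so it does not supply a bound that can be evaluated in advance.

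Li et al. (2024) give the closest worst-case result. They show that order $(1-\gamma)^{-4}\varepsilon^{-2}\log^4T\,\log(|\mathcal S|AT/\delta)$ iterations $T$ of single-sample Q-learning give sup-norm error $\varepsilon$ with probability $1-\delta$. A four-state example shows that the power of $1-\gamma$ is right. That power corresponds to the factor $(1-\gamma)^{-3/2}$ below. For the stationary bias, we remove the dependence on the number of states and the extra logarithms, and we identify the constant.

Our proofs use several known ideas. Kearns, Mansour and Ng (2002) obtain planning bounds that do not involve the number of states. Brown, Smith and Sun (2010) study controllers who see future noise, and Hill (1983) describes regions of attainable pairs of ordinary and clairvoyant values in optimal stopping. Russo and Zou (2016) bound selection bias by mutual information, and O'Donoghue (2021) bounds the mean optimal value of a random MDP using policy entropy. Our Lemma 1 is a relative of Shearer's inequality, and the conditioning argument in Appendix C follows Marton (1986). The extremal MDP is modeled on the martingale with absolute value $\sqrt t$ (Protter and Sharpe, 1979).

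## 3 Problem Setup

Consider an MDP with a finite state space $\mathcal S$, $A\ge2$ actions and discount factor $\gamma\in(0,1)$. For a pair $x=(s,a)$, let $P_x$ be the joint law of the reward and the next state. Write $Q^*$ and $V^*$ for the optimal value functions.

A *table* consists of one sample from $P_x$ for every pair $x$. The generative model returns i.i.d. tables. The entries within a table may be dependent. If they are independent, we say that the MDP has *independent samples*.

For $\eta\in(0,1]$ and an integer $B\ge1$, iteration $t$ draws $B$ tables and sets
$$Q_t(x)=(1-\eta)Q_{t-1}(x)+\frac{\eta}{B}\sum_{i=1}^B\Big\{R_{t,i}(x)+\gamma\max_{a'}Q_{t-1}\big(S'_{t,i}(x),a'\big)\Big\}.\tag{1}$$
Vanilla Q-learning is the case $B=1$. With natural logarithms, put
$$H=\frac1{1-\gamma},\qquad h=\frac\eta B,\qquad c=hH\log A .$$

## 4 Asymptotic Results

We first bound the bias and show that the bound is attained. We then turn to confidence intervals and the choice of batch size. The following assumption holds throughout.

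**Assumption A1** (Bounded rewards). *Rewards lie in $[0,1]$, and the entries of $Q_0$ lie in $[0,H]$.*

The random map in (1) is monotone and convex, keeps entries in $[0,H]$, and contracts the sup norm by the factor $1-\eta/H$. It therefore has a unique stationary law. A vector $Q_\infty$ with this law can be coupled with $Q_T$ so that
$$\|Q_T-Q_\infty\|_\infty\le H(1-\eta/H)^T.\tag{2}$$
We study $\operatorname{bias}(x)=\mathbb EQ_\infty(x)-Q^*(x)$.

### 4.1 Worst-case bias of sample-averaged Q-learning

For $v\in[0,1]$ define
$$\varphi(v)=\frac1{\sqrt2}\inf_{\theta\in\mathbb R}\Big\{\int_0^\infty e^{-y}\sqrt{y+\theta^2}\,dy-\theta(2v-1)\Big\}.\tag{3}$$
This function is concave and symmetric about $1/2$, with $\varphi(0)=\varphi(1)=0$ and $\varphi(1/2)=\sqrt{\pi/8}$. Differentiating in $\theta$ gives the parametric form
$$\varphi\Big(\frac{1\pm f(t)}2\Big)=\frac1{\sqrt2}\int_0^\infty\frac{ye^{-y}}{\sqrt{t+y}}\,dy,\qquad f(t)=\int_0^\infty e^{-y}\sqrt{\frac t{t+y}}\,dy,\tag{4}$$
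where $f$ increases from $0$ to $1$ on $[0,\infty)$.

**Theorem 1.** *For every finite MDP, every $\eta\in(0,1]$ and $B\ge1$, and every pair $x$ with $Q^*(x)=vH$,*
$$0\le\operatorname{bias}(x)\le\beta(v):=H\sqrt c\,\min\Big\{\sqrt{\frac\pi8},\ \varphi(v)+\frac{\sqrt c}3\Big\}.$$

The lower inequality is the known one of Amortila et al. (2020). For the upper one, we write $Q_\infty$ as the value of a controller who walks backward through the data and can see all of it. Each action reveals at most $\log A$ nats about the data. At most a fraction $\eta/B$ of this information can appear in the samples that the controller encounters.

**Theorem 2.** *For all $v,\delta\in(0,1)$ there are $c_0>0$ and an integer $m$ with the following property. For every $A\ge2$ and $\gamma\ge1-c_0$, some MDP with at most $A^m$ states, deterministic rewards and independent samples has a pair $x$ with $Q^*(x)=vH$ and*
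$$\operatorname{bias}(x)\ge(1-\delta)\,\varphi(v)\,H\sqrt{\min\{c,c_0\}}\qquad\text{for all }\eta\in(0,1],\ B\ge1 .$$

The same MDP serves for all step and batch sizes, and its size does not grow with the horizon. The two theorems immediately give the answer to our question.

**Corollary 1.** *Fix $v\in(0,1)$. As $\gamma\to1$ and $c\to0$, with no other restriction on $\eta$, $B$ or $A\ge2$,*
$$\sup_{Q^*(x)=vH}\operatorname{bias}(x)\sim\varphi(v)\sqrt{\frac{\eta\log A}{B(1-\gamma)^3}},\qquad\sup\operatorname{bias}(x)\sim\sqrt{\frac\pi8\cdot\frac{\eta\log A}{B(1-\gamma)^3}} .$$
*The suprema are over finite MDPs with $A$ actions and discount $\gamma$, and over their pairs.*

A variance calculation suggests a different trade-off. An entry that leads to an absorbing zero-reward state has stationary variance $\operatorname{Var}(R)\,\eta/\{(2-\eta)B\}$. At equal $\eta/B$, one might therefore expect small steps to beat full steps by a factor $\sqrt2$. In the worst case they do not. The extremal MDP has self-loops that let the controller weight a chosen window of past data evenly, rather than geometrically.

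### 4.2 Online inference with a bias allowance

Fix $x$ and let $\bar Q_T=T^{-1}\sum_{t\le T}Q_t(x)$. The random scaling interval is $\bar Q_T\pm w_T$, where
$$w_T=\frac{\kappa_{\alpha/2}}T\Big[\frac1T\sum_{j=1}^T\Big\{\sum_{t=1}^j\big(Q_t(x)-\bar Q_T\big)\Big\}^2\Big]^{1/2}$$
and $\kappa_{\alpha/2}$ is the usual critical value. Extend it downward to
$$C_T(\beta)=\big\{q\in[0,H]:\ \bar Q_T-w_T-\beta(q/H)\le q\le\bar Q_T+w_T\big\}.$$
This set is an interval because $\beta$ is concave.

**Corollary 2.**

1. *Whenever $\bar Q_T\pm w_T$ contains $\mathbb EQ_\infty(x)$, the interval $C_T(\beta)$ contains $Q^*(x)$.*
2. *Fix $v,\delta\in(0,1)$. If $1-\gamma$ and $c$ are small enough, there is an MDP with $Q^*(x)=vH$ for which the coverage of $Q^*(x)$ by $C_T((1-\delta)\beta)$ tends to $0$ as $T\to\infty$.*

Any coverage guarantee for the stationary mean thus transfers to $Q^*$, and the allowance cannot be reduced by a fixed proportion. In particular, Corollary 1 and Theorem 2 of Panda et al. (2026) must in general be centered at the stationary mean, as their FCLT is.

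### 4.3 The critical batch size

Given $B$ and $\epsilon$, let $T^*$ be the least $T$ for which some constant step size, started from $Q_0=0$, gives $\mathbb E|Q_T(x)-Q^*(x)|\le\epsilon H$ at every pair of every finite MDP with $A$ actions and discount $\gamma$.

**Corollary 3.** *As $\gamma\to1$ and $\epsilon\to0$, uniformly in $A\ge2$ and $B\ge1$,*
$$BT^*\sim\max\{B,B^*\}\,H\log\frac1\epsilon,\qquad B^*=\frac{\pi H\log A}{8\epsilon^2}.$$

Up to $B^*$, sample averaging divides the number of iterations by $B$ and leaves the number of samples unchanged to leading order. Beyond $B^*$ it saves no further iterations to leading order.

## 5 Numerical Illustration

The following values come from the formulas above, not from simulation. Evaluating (4) at $\sqrt t=0,\ 0.25,\ 0.5,\ 1,\ 2$ gives the profile.

| $\min\{v,1-v\}$ | 0.500 | 0.329 | 0.227 | 0.121 | 0.047 |
|---|---|---|---|---|---|
| $\varphi(v)$ | 0.627 | 0.599 | 0.546 | 0.439 | 0.294 |

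Take $\gamma=0.9$, $\eta=0.1$ and $A=4$, the parameters of the grid world of Panda et al. (2026), but with rewards in $[0,1]$. Values then lie in $[0,10]$. Theorem 1 bounds the bias by $7.38$ for $B=1$, by $3.30$ for $B=5$, and by $0.10$ for $B=5444$. These are guarantees over all MDPs. We do not claim that they are attained at this fixed discount factor.

## 6 Conclusion

We determined the worst-case distance between the stationary mean of sample-averaged Q-learning and the optimal Q-value, including its constant and its dependence on that value. The upper bound holds for all parameters, and it is exact in the limit $\gamma\to1$, $c\to0$. Two extensions remain open: (i) the exact worst case when $c$ or $\gamma$ is held fixed; (ii) the corresponding constant when the data come from a single trajectory.

# Appendix

## A Proof of Theorem 1

### A.1 A walk through the data

Let $\omega=(\omega_1,\omega_2,\dots)$ list the past batches, most recent first, where $\omega_j$ consists of the tables $\omega_{j,1},\dots,\omega_{j,B}$. Let $\mathbb P_0$ be the i.i.d. law of these tables, and put $\omega_{>j}=(\omega_{j+1},\omega_{j+2},\dots)$.

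By contraction, composing the maps (1) from the infinite past defines $Q(\omega)$ for every $\omega$. Under $\mathbb P_0$ it has the law of $Q_\infty$. Put $V(\omega)(s)=\max_aQ(\omega)(s,a)$.

Let $\mathbb P(J=j)=\eta(1-\eta)^{j-1}$ for $j\ge1$, and let $U$ be independent and uniform on $\{1,\dots,B\}$. Unrolling the first term of (1) gives
$$Q(\omega)(x)=\mathbb E_{J,U}\big[R+\gamma V(\omega_{>J})(S')\big],\qquad(R,S')=\omega_{J,U}(x).\tag{5}$$

The *clock* is a sequence $(J_n,U_n)_{n\ge0}$ of independent copies of $(J,U)$, independent of $\omega$. A *walk* starts from $W_0=\omega$ and a pair $x_0$. At step $n$ it reads
$$Y_n=(R_n,S_{n+1})=(W_n)_{J_n,U_n}(x_n),$$
keeps $W_{n+1}=(W_n)_{>J_n}$, and moves to $x_{n+1}=(S_{n+1},a_{n+1})$. Its actions may depend on all of $\omega$, on the clock so far, and on auxiliary variables. The data and the auxiliary variables are jointly independent of the clock.

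By (5), conditionally on $\omega$, the process $\sum_{l<n}\gamma^lR_l+\gamma^nV(W_n)(S_n)$ is a bounded supermartingale. Iterating (5) also gives
$$Q(\omega)(x_0)\ge\mathbb E\Big[\sum_{n\ge0}\gamma^nR_n\,\Big|\,\omega\Big].\tag{6}$$
Equality holds for the *greedy walk*, in which $a_n$ maximizes $Q(W_n)(S_n,\cdot)$ for $n\ge1$.

### A.2 An entropy inequality

For a random collection of tables, let $D(\cdot)$ be the relative entropy of its law with respect to the i.i.d. law.

**Lemma 1.** *Let $W$ be a random data sequence with $D(W)<\infty$, independent of $(J,U)$. Then*
$$D(W_{J,U},W_{>J})+(h^{-1}-1)\,D(W_{J,U})\le D(W).$$

*Proof.* Let $e_j=D(W_{>j-1})-D(W_{>j})\ge0$, with $W_{>0}=W$. By the chain rule, $e_j$ is the conditional relative entropy of $W_j$ given $W_{>j}$. Let $e_{j,i}$ be that of $W_{j,i}$ given $W_{>j}$. The reference law is a product, so $\sum_ie_{j,i}\le e_j$. Moreover,
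$$D(W_{j,i})\le e_{j,i},\qquad D(W_{j,i},W_{>j})=e_{j,i}+D(W_{>j}).$$

Put $C=\sum_j(1-\eta)^{j-1}e_j$. Averaging over $(j,i)$ with the law of $(J,U)$, the mean of $e_{j,i}$ is at most $hC$ and the mean of $D(W_{>j})$ is $D(W)-C$. Convexity of relative entropy now gives
$$D(W_{J,U})\le hC,\qquad D(W_{J,U},W_{>J})\le D(W)-(1-h)C .$$
Multiply the first inequality by $h^{-1}-1\ge0$ and add the second. ∎

Write $Z_n=(x_0,Y_0,a_1,\dots,Y_{n-1},a_n)$. The *imitating policy* of a walk draws $a_n$ from its conditional law given $(Z_{n-1},Y_{n-1})$. It is an ordinary history-dependent randomized policy.

**Lemma 2.** *Let $\omega$ have any law with $I_0=D(\omega)<\infty$, and fix $x_0$. The relative entropy of $(Z_n,Y_n)$ under a walk, with respect to its law in the true MDP under the imitating policy, is at most $h(I_0+n\log A)$. If the walk follows a fixed deterministic stationary policy, it is at most $hI_0$.*

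*Proof.* Define
$$I_n=\mathbb E\,\mathrm{KL}\big(\mathcal L(W_n\mid Z_n)\,\|\,\mathbb P_0\big),\qquad I'_{n+1}=\mathbb E\,\mathrm{KL}\big(\mathcal L(W_{n+1}\mid Z_n,Y_n)\,\|\,\mathbb P_0\big),$$
$$K_n=\mathbb E\,\mathrm{KL}\big(\mathcal L(Y_n\mid Z_n)\,\|\,P_{x_n}\big).$$
The pair $(J_n,U_n)$ is independent of $(W_n,Z_n)$, so Lemma 1 applies conditionally on $Z_n$. Keeping only entry $x_n$ of the table read can only reduce the left side. The chain rule then gives
$$I'_{n+1}+K_n/h\le I_n .$$
The difference $I_{n+1}-I'_{n+1}$ is the mutual information of $W_{n+1}$ and $a_{n+1}$ given $(Z_n,Y_n)$. It is at most $\log A$, and it vanishes for a fixed deterministic stationary policy.

Summing gives $\sum_{l\le n}K_l\le h(I_0+n\log A)$, or $hI_0$ in the second case. The two laws in the statement have the same action kernels, so their relative entropy is $\sum_{l\le n}K_l$. ∎

### A.3 Completion of the proof

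Let $\omega\sim\mathbb P_0$, so that $I_0=0$. For a walk that follows an optimal policy, Lemma 2 and (6) give $\operatorname{bias}(x)\ge0$.

Now take the greedy walk from $x$. Let $\hat p_n$ be the mean of $R_n$ under the walk, and let $p_n$ be its mean in the true MDP under the imitating policy. With $\rho_n=(1-\gamma)\gamma^n$,
$$\mathbb EQ_\infty(x)/H=\sum_n\rho_n\hat p_n,\qquad\tilde v:=\sum_n\rho_np_n\le v .$$
Lemma 2 bounds the relative entropy at time $n$ by $k_n=cn/H$. Hence
$$\hat p_n-p_n\le\sqrt{k_n/2},\qquad\hat p_n-p_n\le\sqrt{2k_np_n(1-p_n)}+k_n/3.\tag{7}$$
The first bound is Pinsker's inequality. For the second, the variational formula for relative entropy and Bernstein's moment generating function bound give
$$\hat p_n-p_n\le\frac{k_n}\theta+\frac{p_n(1-p_n)\theta}{2(1-\theta/3)}\qquad(0<\theta<3),$$
and we take the infimum over $\theta$.

If $E$ is standard exponential, then $(\rho_n)$ is the law of $\lfloor E/\log(1/\gamma)\rfloor\le HE$. Thus $\sum_n\rho_n\psi(n/H)\le\int_0^\infty e^{-y}\psi(y)\,dy$ for every nondecreasing $\psi\ge0$. The first bound in (7) yields
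$$\operatorname{bias}(x)/H\le\sqrt{c/2}\;\Gamma(3/2)=\sqrt{\pi c/8}.$$

Since $4p(1-p)+(2p-1)^2=1$, the Cauchy–Schwarz inequality gives, for every real $\theta$,
$$2\sqrt{y\,p(1-p)}\le\sqrt{y+\theta^2}-\theta(2p-1).$$
Insert this with $y=n/H$ in the second bound of (7), sum with weights $\rho_n$, and optimize over $\theta$. The result is
$$\mathbb EQ_\infty(x)/H\le g(\tilde v)+c/3,\qquad g(v):=v+\sqrt c\,\varphi(v).$$
The function $\min\{1,g\}$ is concave on $[0,1]$ and is maximal at $1$, so it is nondecreasing. As $\mathbb EQ_\infty(x)/H\le1$, we obtain
$$\mathbb EQ_\infty(x)/H\le\min\{1,g(\tilde v)\}+c/3\le g(v)+c/3.\qquad∎$$

## B Proof of Theorem 2

We first build a Markov chain whose value moves through fair gambles. We then replace each of its vertices by a tree of equivalent actions, which lets a walk select favorable data for those gambles.

### B.1 Two preliminary lemmas

**Lemma 3.** *For fixed $B$, each entry of $\mathbb EQ_\infty$ is nondecreasing in $\eta$.*

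*Proof.* Let $\eta'<\eta$. Run (1) with step $\eta$, but skip each update independently with probability $1-\eta'/\eta$. The limiting law is unchanged. Average the iterates over the skips, keeping the data fixed. By convexity, monotonicity and induction, these averages dominate the iterates with step $\eta'$. Take expectations and let $t\to\infty$. ∎

It therefore suffices to prove Theorem 2 for $c\le c_0$.

**Lemma 4.** *For $p,\delta\in(0,1)$ there are $\nu_0,\epsilon_0>0$ with the following property. If $X_1,\dots,X_\nu$ are independent $\mathrm{Bin}(M,p)$ variables, $\nu\ge\nu_0$ and $\log\nu\le\epsilon_0M$, then*
$$(1-\delta)\sqrt{\frac{2p(1-p)\log\nu}M}\le\frac{\mathbb E\max_\ell X_\ell}M-p\le\sqrt{\frac{\log\nu}{2M}}.$$

*Proof.* The upper bound is the sub-Gaussian maximal inequality. Let $\tilde X_\ell$ be the standardized variables. Kolmogorov's lower exponential bound (Ledoux and Talagrand, 1991, Lemma 8.1) states that
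$$\mathbb P(\tilde X_1>y)\ge e^{-(1+\delta/2)y^2/2}$$
when $y$ is large enough and $y/\sqrt{Mp(1-p)}$ is small enough, both in terms of $\delta$.

At $y=(1-\delta/2)\sqrt{2\log\nu}$ the right side is at least $\nu^{-1+\delta/2}$. Hence
$$\mathbb E\max_\ell\tilde X_\ell\ge y\big(1-e^{-\nu^{\delta/2}}\big)-\mathbb E|\tilde X_1|.$$
Since $\mathbb E|\tilde X_1|\le1$, this is at least $(1-\delta)\sqrt{2\log\nu}$ for large $\nu$. ∎

### B.2 The skeleton

A *skeleton* is a finite acyclic continuous-time Markov chain with two kinds of jumps. From a vertex $z$ it *drifts* to $z^\circ$ at rate $d_z\ge0$. It *gambles* at rate $\lambda_z\ge0$, moving to $z^+$ with probability $p_z\in(0,1)$ and to $z^-$ otherwise. Each vertex carries numbers $v_z,r_z\in[0,1]$ such that
$$v_z=r_z+d_z(v_{z^\circ}-v_z),\qquad v_z=p_zv_{z^+}+(1-p_z)v_{z^-},\qquad v_{z^+}>v_{z^-}.\tag{8}$$
Here and below, terms and conditions that refer to a jump of rate zero are omitted.

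Put $\sigma_z=\sqrt{\lambda_zp_z(1-p_z)}\,(v_{z^+}-v_{z^-})$ and $F_z=\mathbb E_z\int_0^\infty e^{-t}\sigma_{z(t)}\,dt$. Conditioning on the first jump gives
$$(1+d_z+\lambda_z)F_z=\sigma_z+d_zF_{z^\circ}+\lambda_z\{p_zF_{z^+}+(1-p_z)F_{z^-}\}.\tag{9}$$

**Lemma 5.** *For $v,\delta\in(0,1)$, some skeleton has vertices $z_1,z_2$ with $v_{z_1}<v<v_{z_2}$ and $\sqrt2F_{z_i}\ge(1-\delta)\varphi(v)$ for $i=1,2$.*

*Proof.* By (4), $f'>0$ on $(0,\infty)$ and $f(t)=\sqrt t\,e^t\int_t^\infty e^{-y}y^{-1/2}dy$. Differentiation and Fubini's theorem give
$$f'(t)=\frac{f(t)}{2t}-\{1-f(t)\},\qquad\frac1{\sqrt2}\int_{t_0}^\infty e^{t_0-t}\frac{f(t)}{\sqrt t}\,dt=\varphi\Big(\frac{1+f(t_0)}2\Big).\tag{10}$$
By continuity and symmetry of $\varphi$, choose $0<t_0<t_1$ such that $f(t_0)>|2v-1|$ and
$$\frac1{\sqrt2}\int_{t_0}^{t_1}e^{t_0-t}\frac{f(t)}{\sqrt t}\,dt>(1-\delta)\varphi(v).\tag{11}$$
Choose a Lipschitz function $u:[0,1]\to[0,\infty)$ with $u(1)=0$ and $u(f(t))=f(t)/(2t)$ on $[t_0,t_1]$.

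The vertices are $z=(\zeta,i)$ with $\zeta\in N^{-1}\mathbb Z\cap[-1,1]$ and $0\le i\le K$. Set $v_z=(1+\zeta)/2$. If $\zeta=0$ or $i=K$, both rates vanish and $r_z=v_z$. Otherwise set
$$r_z=\mathbf 1\{\zeta>0\},\qquad d_z=N(1-|\zeta|),\qquad z^\circ=\big(\zeta-\operatorname{sgn}(\zeta)/N,\ i+1\big),$$
$$\lambda_z=Nu(|\zeta|),\qquad z^\pm=\big(\pm(|\zeta|+1/N),\ i+1\big),\qquad p_z=\frac12\Big(1+\frac\zeta{|\zeta|+1/N}\Big).$$
Then (8) holds, and
$$\sigma_z^2=\tfrac14\lambda_z\{(|\zeta|+1/N)^2-\zeta^2\}\ge\tfrac12|\zeta|\,u(|\zeta|).$$
Let $z_1,z_2=(\mp\lceil Nf(t_0)\rceil/N,\,0)$.

First take $K=\infty$. Away from $0$, the process $|\zeta|$ moves up by $1/N$ at rate $Nu(|\zeta|)$ and down by $1/N$ at rate $N(1-|\zeta|)$. The law of large numbers for density-dependent chains with Lipschitz rates (Kurtz, 1970) states that, as $N\to\infty$, it converges in probability, uniformly on $[0,t_1-t_0]$, to the solution of $y'=u(y)-(1-y)$ with $y(0)=f(t_0)$.

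By (10), this solution is $f(t_0+\cdot)$. At $y=f(t)$ we have $\sqrt{yu(y)/2}=f(t)/(2\sqrt t)$. By bounded convergence, $\liminf_N\sqrt2F_{z_i}$ is at least the left side of (11). Fix a large $N$. The chain does not explode, so by monotone convergence a large finite $K$ suffices. ∎

### B.3 The MDP

Fix the skeleton of Lemma 5 with $\delta/3$ in place of $\delta$. Let $k$ be a large integer and put $n=k^6$.

Replace each vertex $z$ by a complete $A$-ary tree of depth $n$ with root $o_z$. At an internal node, the default move of action $a$ is to the $a$-th child. At a leaf, one action is *stay*, whose default move is to the same leaf. The other actions are *leave*, whose default move is to $o_z$. Rewards and diversions from the default move are as follows.

- A stay pair pays $v_z$. With probability $q=k\lambda_z/H$ it produces a *gamble*, which leads to $o_{z^+}$ with probability $p_z$ and to $o_{z^-}$ otherwise.
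- Every other pair pays $r_z$. With probability $q_\circ=d_z/(\gamma H)$ it produces a *drift* to $o_{z^\circ}$.

These are probabilities once $H$ is large. Samples are independent. By (8), the function equal to $Hv_z$ on all pairs of the tree of $z$ solves the Bellman equation. It is therefore $Q^*$, and every action is optimal.

Add an initial state whose actions pay $v$ and lead to $o_{z_1}$ or $o_{z_2}$, with probabilities under which $v_{z_i}$ has mean $v$. Let $x$ be a pair at this state, so $Q^*(x)=vH$. The number of states is at most $A^m$, where $m$ depends only on $k$ and the skeleton.

Put $b_z=\mathbb EV(\omega)(o_z)-Hv_z$, which is nonnegative by Theorem 1. By (5),
$$\operatorname{bias}(x)\ge\gamma\min\{b_{z_1},b_{z_2}\}.\tag{12}$$

### B.4 One round of a walk

Fix $z$ and drop it from $d_z,\lambda_z,p_z$. The *position* of a walk after $l$ steps is $J_0+\dots+J_{l-1}$. The clock reads each batch independently with probability $\eta$. Define
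$$L_1=\lceil(k^6+k^4)/\eta\rceil,\qquad L_2=L_1+\lceil k^5/\eta\rceil,$$
and call the batches $L_1<j\le L_2$ the *window*. The expected number of gambles among the window samples of one stay pair is $\mu=qB(L_2-L_1)$. Put $M=\lceil\mu\rceil$.

When $\lambda>0$, generate these samples as follows. For each leaf $\ell$, list them by batch and then by index within the batch. Decide independently which of them are gambles. Give the $i$-th gamble the outcome $\chi_{\ell,i}$, where $\chi$ is an independent infinite array of i.i.d. Bernoulli$(p)$ variables and $1$ means $z^+$. The data still have law $\mathbb P_0$. The first $M$ gambles of each list, or all of them if there are fewer, are called *marked*.

Let $\ell^*$ be the first leaf that maximizes $\sum_{i\le M}\chi_{\ell,i}$. By exchangeability,
$$\mathbb E\chi_{\ell^*,i}=p+\Delta\quad(i\le M),\qquad\Delta:=\frac1M\mathbb E\max_\ell\sum_{i\le M}\chi_{\ell,i}-p .$$
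When $\lambda=0$, let $\ell^*$ be any fixed leaf.

The walk starts at $o_z$, descends to $\ell^*$, stays while its position is below $L_2$, and then leaves. The round ends at the first time $\tau\ge1$ at which the walk is at a root. It ends by a return to $o_z$, a drift, or a gamble. Let $g_r,g_\circ,g_1$ be the expectations of $\gamma^\tau$ restricted to these three events. Let $g_*\le g_1$ be its expectation restricted to ending by a marked gamble.

We use two independence facts.

**(a)** The duration, the rewards, the type of ending and the rank of a terminal window gamble are jointly independent of $\chi$. Indeed, given $\chi$, they depend only on the clock and on the diversion indicators along the branch to $\ell^*$, whose law is the same for every leaf. Given these quantities, a marked gamble therefore leads to $z^+$ with probability $p+\Delta$. Any other gamble does so with probability $p$.

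**(b)** Given these quantities and the terminal root $o$, the mean of $V(W_\tau)(o)$ is $\mathbb EV(\omega)(o)$. After a drift or a gamble, $V(\cdot)(o)$ involves only samples from trees reachable from $o$. By acyclicity, these are independent of the clock, of $\chi$ and of the samples in the tree of $z$. After a return, $W_\tau=\omega_{>j}$ for an index $j>L_2$ determined by the clock. Given the clock, these batches are independent of $\chi$ and of the first $j$ batches, which determine the round.

Optional stopping gives
$$\mathbb EV(\omega)(o_z)\ge\mathbb E\Big[\sum_{l<\tau}\gamma^lR_l+\gamma^\tau V(W_\tau)(S_\tau)\Big].$$
The same walk with a fixed leaf in place of $\ell^*$ uses no unread data, so it is a trajectory of the true MDP. Since every action is optimal, it satisfies the corresponding equality with $V^*$ in place of $V$. Subtract this equality and use (a) and (b):
$$(1-g_r)b_z\ge g_*\Delta H(v_{z^+}-v_{z^-})+g_\circ b_{z^\circ}+(g_1p+g_*\Delta)b_{z^+}+\{g_1(1-p)-g_*\Delta\}b_{z^-}.\tag{13}$$

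### B.5 Estimating the coefficients

Below, $O(\cdot)$ has absolute constants. For the fixed skeleton and fixed $k$, the term $o(1)$ tends to zero as $\max\{1/H,c\}\to0$, uniformly in $A,\eta,B$.

Let $\mathcal N(L)\sim\mathrm{Bin}(L,\eta)$ count the reads among the first $L$ batches. Without diversions, the number of stay steps is $\Lambda=(\mathcal N(L_2-1)-n+1)_+$. The variable inside the positive part has mean $k^5+k^4+O(1)$ and variance $O(k^6)$, so $\mathbb E\Lambda\le k^5\{1+O(1/k)\}$. Chebyshev's inequality also gives $\mathbb P(\mathcal N(L_1)<n)=O(k^{-2})$.

*Returns and drifts.* Since $g_r=\mathbb E[\gamma^{n+1+\Lambda}(1-q_\circ)^{n+1}(1-q)^\Lambda]$,
$$1-g_r\le(n+1)\Big(\frac1H+q_\circ\Big)+\Big(\frac1H+q\Big)\mathbb E\Lambda\le\frac nH(1+d+\lambda)\{1+O(1/k)+o(1)\}.\tag{14}$$
Counting only drifts during the descent gives
$$g_\circ\ge nq_\circ\{\gamma(1-q_\circ)\}^n\ge\frac{nd}H\{1-o(1)\}.\tag{15}$$

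*Marked gambles.* Suppose $\lambda>0$. Then
$$h\mu\ge qk^5=\frac{n\lambda}H,\qquad\text{so}\qquad\mu\ge\frac{\lambda\,n\log A}c\to\infty.\tag{16}$$
Let $\mathcal E$ be the event that $\mathcal N(L_1)\ge n$ and none of the first $\mathcal N(L_1)$ steps is diverted. Then
$$\mathbb E[\gamma^{\mathcal N(L_1)};\mathcal E]\ge1-O(k^{-2})-(H^{-1}+q_\circ+q)\eta L_1=1-O(k^{-2})-o(1).$$
On $\mathcal E$, every read in the window uses the stay pair of $\ell^*$ until a gamble occurs. The reads and gamble indicators in the window are independent of $\mathcal E$ and $\mathcal N(L_1)$.

Let $\pi_i$ be the probability that fewer than $M$ gambles precede the $i$-th listed sample. That sample is read with probability $h$ and is a gamble with probability $q$. These two events are independent of each other, of earlier samples and of reads in earlier batches. Discounting within the window and the chance of reading an earlier gamble together cost at most $(H^{-1}+q)(k^5+2)=o(1)$. Hence
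$$g_*\ge\mathbb E[\gamma^{\mathcal N(L_1)};\mathcal E]\sum_ihq\{\pi_i-o(1)\}.$$
If $G$ is the binomial number of gambles in the list, then $\sum_iq\pi_i=\mathbb E\min\{G,M\}\ge\mu-\sqrt\mu$. Therefore
$$g_1\ge g_*\ge h\mu\{1-O(k^{-2})-o(1)\}.\tag{17}$$

*The gain from selection.* Apply Lemma 4 with $\nu=A^n\ge2^n$. By (16), $(\log\nu)/M\le c/\lambda$. Thus $\Delta=o(1)$ and
$$\Delta\ge\{1-\delta_k-o(1)\}\sqrt{2p(1-p)\,n\log A/\mu},$$
where $\delta_k\to0$ as $k\to\infty$, uniformly in $A$. Also by (16), $hH\sqrt{\mu\,n\log A}\ge n\sqrt{\lambda c}$. Together with (17), this gives
$$g_*\Delta H(v_{z^+}-v_{z^-})\ge\{1-\delta_k-O(k^{-2})-o(1)\}\,n\sqrt{2c}\;\sigma_z.\tag{18}$$

### B.6 Completion of the proof

Choose $\delta'>0$ with $(1-\delta')^K\ge1-\delta/3$. Take $k$ large, and then $c_0\le\delta/3$ small. For $1/H\le c_0$ and $c\le c_0$, relations (13)–(18) and the nonnegativity of $b$ give, at every vertex,
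$$(1+d_z+\lambda_z)b_z\ge(1-\delta')\Big[H\sqrt{2c}\,\sigma_z+d_zb_{z^\circ}+\lambda_z\{p_zb_{z^+}+(1-p_z)b_{z^-}\}\Big].$$
Compare this with (9). Backward induction from level $K$, where $F=0$, shows that $b_z\ge(1-\delta')^{K-i}H\sqrt{2c}\,F_z$ at level $i$. Lemma 5 and (12) now give
$$\operatorname{bias}(x)\ge(1-\delta/3)^3\varphi(v)H\sqrt c\ge(1-\delta)\varphi(v)H\sqrt c .$$
The MDP does not depend on $\eta$ or $B$, so Lemma 3 covers the case $c>c_0$. ∎

## C Proofs of Corollaries 2 and 3

**Corollary 2.** Part 1 follows directly from Theorem 1.

For part 2, Theorem 2 gives an MDP with $\operatorname{bias}(x)>(1-\delta)\beta(v)$ when $1-\gamma$ and $c$ are small. The stationary iterates are a factor of an i.i.d. sequence, hence ergodic. By (2), $\bar Q_T\to\mathbb EQ_\infty(x)$ almost surely. This implies
$$T^{-1}\max_{j\le T}\Big|\sum_{t\le j}\big(Q_t(x)-\bar Q_T\big)\Big|\to0,$$
so $w_T\to0$. Almost surely, the interval eventually excludes $Q^*(x)$. ∎

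**Corollary 3.** Fix a small $\delta>0$, and note that $\pi c/8=\epsilon^2\eta B^*/B$.

*Upper bound.* Suppose the event $\{Q(\omega)(x)<Q^*(x)\}$ has probability $p>0$. Conditioning $\omega$ on it gives $I_0=\log(1/p)$. Apply (6), Lemma 2 and Pinsker's inequality to a walk that follows an optimal policy. This yields
$$\mathbb E\big(Q^*(x)-Q_\infty(x)\big)_+\le pH\sqrt{h\log(1/p)/2}\le H\sqrt h/2 .$$
With Theorem 1 and (2), we get
$$\mathbb E|Q_T(x)-Q^*(x)|/H\le\sqrt{\pi c/8}+\sqrt h+e^{-\eta T/H}.$$
Take $\eta=\min\{1,(1-\delta)^2B/B^*\}$ and $T=\lceil(H/\eta)\log(2/(\delta\epsilon))\rceil$. The three terms are at most $(1-\delta)\epsilon$, $\sqrt{c/(H\log2)}=o(\epsilon)$ and $\delta\epsilon/2$. Hence
$$BT^*\le\{(1-\delta)^{-2}+o(1)\}\max\{B,B^*\}H\log(1/\epsilon).$$

*Lower bound.* Suppose $(\eta,T)$ achieves the required accuracy. The one-state MDP with reward $1$ forces $(1-\eta/H)^T\le\epsilon$, and so
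$$\eta T\ge(H-1)\log(1/\epsilon).\tag{19}$$

Put $H'=H/(1+\delta)$ and $\gamma'=1-1/H'$. Let $\mathcal M'$ be the MDP of Theorem 2 with discount $\gamma'$ and $v=1/2$. Form an MDP $\mathcal M$ with discount $\gamma$ by replacing each sampled next state of $\mathcal M'$, independently with probability $1-\gamma'/\gamma$, by an absorbing zero-reward state.

The two MDPs have the same $Q^*$ on the original pairs, and the iterates at the new state remain zero. By convexity and induction, the iterates of $\mathcal M$ averaged over the replacements dominate those of $\mathcal M'$. Moreover,
$$(1-\eta/H')^T\le(1-\eta/H)^{(1+\delta)T}\le\epsilon^{1+\delta}.$$
Theorem 2 and (2), applied to $\mathcal M'$, therefore give
$$\epsilon H\ge\mathbb EQ_T(x)-Q^*(x)\ge H'\Big[(1-\delta)\sqrt{\tfrac\pi8\min\big\{\tfrac c{1+\delta},c_0\big\}}-\epsilon^{1+\delta}\Big].$$
For small $\epsilon$ this forces $\pi c/8\le\{1+O(\delta)\}\epsilon^2$, that is, $B/\eta\ge\{1-O(\delta)\}B^*$. Also $B/\eta\ge B$. Combine these bounds with (19) and let $\delta\to0$. ∎
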